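\documentclass[letterpaper,conference,10pt]{ieeeconf}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Q{\mathbb{Q}}
\def\K{\mathbb{K}}
\def\one{\mathbf{1}}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newcommand\done{\hfill$\square$}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\title{A Rigidity Theory for Ties in Bio-inspired Collective Decision-Making}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bio-inspired opinion dynamics, a tie between two alternatives appears as a branch point of the bifurcation diagram, such as a pitchfork. We ask which agent preferences keep a group tied as the value of the alternatives changes. We consider the sigmoid $\tanh$, any strongly connected network, and preferences that depend polynomially on the value and vanish with it. We prove that the tie of the uninformed group persists for all small values if and only if the degree-normalized preferences lie in an invariant anti-synchrony subspace. For rational weights, all other such preferences produce a tie at only finitely many values, whatever the social effort. We also determine when the persistent tie is a pitchfork. Zero average preference is not sufficient, even on the complete graph, and on almost every graph no tie persists. The proofs combine singularity theory with the Ax--Schanuel theorem.
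\end{abstract}

\section{Introduction}

A honeybee swarm that has found two equally good nest sites must still settle on one of them. Population-level models describe this as a pitchfork bifurcation: as the social effort grows, deadlock loses stability and two decisions become available at once~\cite{Seeley,Pais}. The value of the sites moves the bifurcation point, but the pitchfork remains. In this sense the swarm is tied at every value.

Franci, Srivastava, and Leonard~\cite{FSL} realized this behavior in a network of agents with individual preferences. Preferences generally unfold the pitchfork, and its branches come apart. For the complete graph, \cite[Claim~1]{FSL} announced, without proof, that small preferences with zero average only delay the pitchfork. This suggests a question about an arbitrary network: \emph{which preferences keep the group tied as the value of the alternatives varies?}

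Two partial answers are available. Gray \emph{et al.}~\cite{Gray} showed that, to first order, the unfolding is governed by the centrality-weighted average of the preferences. An analogous balance condition is used in~\cite{BFL}. It was also observed in~\cite{Gray} that a network symmetry that reverses all preferences preserves the pitchfork. We will see that balance is not sufficient and that symmetry is not necessary. Secondary bifurcations have been studied in the absence of preferences~\cite{FA}.

The theory of coupled cell networks offers a weaker structure than symmetry: invariant subspaces on which some agents hold equal or opposite states~\cite{GST,AD,NSS}. Such subspaces are known to produce robust branching, including pitchforks without symmetry~\cite{ADS}. Classical converses, such as the rigid equilibrium theorem of~\cite{GST}, assume that a pattern survives all admissible perturbations of the vector field. We prove a converse in which the network and the sigmoid are fixed, only the value is varied, and no pattern is assumed. To our knowledge, no such result was available.

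Our main tool is Ax's theorem on the exponential function~\cite{Ax}. Its use to force linear relations among solutions of overdetermined exponential equations comes from the study of unlikely intersections; see~\cite{Zilber}.

This paper makes three contributions, all for the sigmoid $\tanh$ and for preferences that are polynomial in the value and vanish with it. First, we give a linear-algebraic criterion for the tie of the uninformed group to persist at small values. For rational weights, we show that otherwise only finitely many values admit any tie.

Second, we treat all branch points, stable or not. If the weights are rational and the network forces no agent to be neutral, then for all but finitely many values every branch point breaks a pattern of equal or opposite opinions.

Third, we decide whether a persistent tie is a pitchfork or a transcritical bifurcation at small values. As applications, we disprove \cite[Claim~1]{FSL} for three or more agents, and we show that almost every graph has no persistent ties.

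Ties are defined in \S\ref{sec:model}, and the tools are collected in \S\ref{sec:review}. Small preferences are treated in \S\ref{sec:small}. The main theorems are in \S\ref{sec:main}, their applications in \S\ref{sec:bees}, and open questions in \S\ref{sec:end}.

\section{Ties in collective decision-making}\label{sec:model}

Let $A$ be the nonnegative adjacency matrix of a strongly connected network of $N\ge2$ agents. Let $D$ be the diagonal matrix of its row sums $d_i$. The \emph{informed opinion dynamics} of~\cite{FSL} are
\begin{equation}\label{eq:dyn}
\dot x=-Dx+uAS(x)+\alpha ,
\end{equation}
where $x\in\R^N$ holds the opinions, $u>0$ is the social effort, and $\alpha\in\R^N$ holds the preferences. Throughout, $S=\tanh$ acts entrywise, as in the examples of~\cite{FSL,Gray}. With $P=D^{-1}A$ and $\beta=D^{-1}\alpha$, the equilibria solve
\begin{equation}\label{eq:F}
F(x,u):=-x+uPS(x)+\beta=0 .
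\end{equation}
Put $M(x)=P\operatorname{diag}(S'(x))$, so that $F_x=-I+uM(x)$ and $F_u=PS(x)$. Since $S'=1-S^2$, the entries of $M(x)$ are polynomials in $S(x)$.

An equilibrium $(x,u)$ is a \emph{branch point} if $[F_x\ F_u]$ has rank less than $N$, that is, if some $\ell\ne0$ satisfies
\begin{equation}\label{eq:branch}
u\,\ell^TM(x)=\ell^T,\qquad \ell^TPS(x)=0 .
\end{equation}
Near any other equilibrium, the bifurcation diagram is a single smooth curve. Pitchfork and transcritical bifurcations are branch points, whereas folds are not.

Let $\rho(x)$ be the Perron root of $M(x)$, and let $\pi$ be the stationary distribution of $P$. Let $\ell(x)$ and $r(x)$ be the positive left and right Perron vectors of $M(x)$, with $\ell^T\one=\pi^Tr=1$. The functions $\rho,\ell,r$ are even and analytic, and at $x=0$ they equal $1,\pi,\one$.

The Jacobian $DF_x$ is an irreducible Metzler matrix with $DF_xr=(u\rho-1)Dr$. Its spectral abscissa therefore has the sign of $u\rho(x)-1$. We call a branch point with $u\rho(x)=1$ a \emph{tie}. Ties are the only branch points that a stable branch can reach. Define
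\[
\Psi(x)=x-\frac{PS(x)}{\rho(x)},\qquad \eta(x)=\ell(x)^TPS(x).
\]
Then $(x,u)$ is a tie exactly when
\begin{equation}\label{eq:tie}
u=1/\rho(x),\qquad \Psi(x)=\beta,\qquad \eta(x)=0 .
\end{equation}

We let the preferences depend on a value $v\in\R$. A \emph{preference path} is a nonzero polynomial map $v\mapsto\beta(v)=D^{-1}\alpha(v)$ with real coefficients and $\beta(0)=0$. The basic example is $\alpha(v)=v\alpha^0$.

\section{A review of polydiagonal subspaces and functional transcendence}\label{sec:review}

\subsection{Polydiagonal subspaces}

We follow the terminology of~\cite{NSS}. A \emph{polydiagonal} is a subspace $\Delta\subseteq\R^N$ defined by equations $x_i=x_j$ or $x_i=-x_j$, where $i=j$ is allowed. It has a basis of $\{0,\pm1\}$-vectors with disjoint supports, called its \emph{classes}. It is an \emph{anti-synchrony subspace} if $\one\notin\Delta$, or equivalently if it contains no positive vector. It is \emph{invariant} if $P\Delta\subseteq\Delta$. Since $S$ is odd,
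\begin{equation}\label{eq:closed}
S(x)\in\Delta,\quad \operatorname{diag}(S'(x))\Delta\subseteq\Delta\qquad(x\in\Delta).
\end{equation}

Let $\Delta_\beta$ be the smallest invariant polydiagonal containing $\beta(\R)$. To compute it, start from the smallest polydiagonal $\Delta$ containing the coefficients of $\beta$. Then repeatedly replace $\Delta$ by the smallest polydiagonal containing $\Delta+P\Delta$. This signed form of color refinement stops within $N$ rounds. Agent $i$ is \emph{neutral} if $x_i=0$ on $\Delta_\beta$.

For an affine subspace $X\subseteq\R^N$, let $\Delta(X)$ be the polydiagonal defined by $y_i=0$ whenever $x_i$ is constant on $X$, and by $y_i=\pm y_j$ whenever $x_i=\pm x_j$ on $X$. The next lemma restates the independence property of $\tanh$ used by Sussmann~\cite{Sussmann}.

\begin{lemma}[\bit{Span of the sigmoid}]\label{lem:span}
If $X=a+W$ with $W$ a linear subspace, then
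\[
W\subseteq\Delta(X)=\operatorname{span}\{S(x)-S(x'):x,x'\in X\}.
\]
\end{lemma}

{\bf Proof.} The vectors $x-x'$ and $S(x)-S(x')$ satisfy the equations of $\Delta(X)$. On $X$ we have $S(x)=\text{const}+\sum_k\sigma_k\tanh\varphi_k(x)$. Here the $\sigma_k$ form a basis of $\Delta(X)$, and the $\varphi_k$ are nonconstant affine functions, no two equal or opposite. It suffices to show that no nontrivial combination of the $\tanh\varphi_k$ is constant.

Restrict to a line on which the $\varphi_k$ keep these properties. After sign changes, $\varphi_k=\lambda_kt+c_k$ with distinct pairs $(\lambda_k,c_k)$ and $\lambda_k>0$. Among the terms present, take one with the largest $\lambda_k$. Its poles closest to the real axis are shared by no other term, so the combination is not constant. \done

In particular, if a linear subspace $V$ satisfies $PS(V)\subseteq V$, then
\begin{equation}\label{eq:sandwich}
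P\Delta(V)\subseteq V\subseteq\Delta(V),
\end{equation}
so $\Delta(V)$ is invariant.

\subsection{Functional transcendence}

We use three published results.

\emph{Ax--Schanuel}~\cite{Ax}. Let $z_1,\dots,z_n$, $n\ge1$, be holomorphic functions on a disc, with no nontrivial rational linear combination constant. Then $\C(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})$ has transcendence degree at least $n+1$ over $\C$.

\emph{Hermite--Lindemann.} If $\theta\ne0$, then $\theta$ and $e^\theta$ are not both algebraic numbers.

\emph{Analytic cell decomposition}~\cite{Wilkie,DM}. A subset of $\R^n$ defined by a first-order formula in real constants, $+$, $\times$, $<$ and $\exp$ is a finite union of connected analytic submanifolds.

Let $x(t)$ be a nonconstant analytic arc, real or complex, that avoids the poles of $S$. Let $W$ be the smallest subspace spanned by integer vectors such that the arc lies in a translate $a+W$. Write
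\begin{equation}\label{eq:coords}
x=a+Bz,\qquad q_k=e^{2z_k}\quad(k=1,\dots,n),
\end{equation}
where the columns of $B$ form an integer basis of $W$. The entries of $S(x)$ are rational functions of $q$. By minimality of $W$, no nontrivial rational combination of the $z_k(t)$ is constant. So $\C(x,q)$ has transcendence degree at least $n+1$, which gives the following lemma.

\begin{lemma}[\bit{Consequences of Ax--Schanuel}]\label{lem:ax}
Along a nonconstant analytic arc:
\begin{enumerate}
\item $x$ is not algebraic over $\C(S(x))$;
\item if $x$ is algebraic over $\C(S(x),v)$ for an analytic function $v(t)$, then $q_1,\dots,q_n,v$ are algebraically independent over $\C$.
\end{enumerate}
\end{lemma}

Let $\K$ be $\Q$ or $\R$. We call a real arc in an affine subspace $X$ \emph{$\K$-generic in $X$} if every polynomial in $S(x)$ with coefficients in $\K$ that vanishes along the arc vanishes on $X$. A real arc as in (ii) is $\R$-generic in $a+W$.

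\section{Analysis of ties: Small preferences}\label{sec:small}

We first locate the ties near the pitchfork $(x,u)=(0,1)$ of the uninformed group. Let $H=\{h:\pi^Th=0\}$, and let $\Pi=I-\one\pi^T$ be the projection onto $H$.

\begin{proposition}[\bit{The tie hypersurface}]\label{prop:local}
There are analytic germs $\chi:(H,0)\to(\R^N,0)$ and $\tau:(H,0)\to(\R,0)$ with the following property. A small $\beta$ has a tie near $(0,1)$ if and only if $\pi^T\beta=\tau(\Pi\beta)$, and then $x=\chi(\Pi\beta)$. Moreover,
\[
\tau(h)=\tfrac13\sum_i\pi_i\zeta_i^3+O(|h|^5),
\]
where $\zeta\in H$ solves $(I-P)\zeta=h$.
\end{proposition}

{\bf Proof.} We have $\Psi(x)=(I-P)x+O(|x|^3)$ and $\eta(x)=\pi^Tx+O(|x|^3)$. Hence $(\Pi\Psi,\eta):\R^N\to H\times\R$ is an analytic diffeomorphism near $0$. Let $\chi(h)=\zeta+O(|h|^3)$ be the preimage of $(h,0)$, and put $\tau=\pi^T\Psi\circ\chi$. The criterion follows from~\eqref{eq:tie}. Finally,
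\[
\pi^T\Psi(x)=\pi^T(x-S(x))+(1-1/\rho(x))\,\pi^TS(x).
\]
Where $\eta(x)=0$ we have $\pi^TS(x)=O(|x|^3)$, so the last term is $O(|x|^5)$. \done

On the complete graph, with $\langle\cdot\rangle$ the average over agents and $\alpha^\perp=\Pi\alpha$, the condition reads
\[
\langle\alpha\rangle=\frac{N-1}{3N^3}\big\langle(\alpha^\perp)^3\big\rangle+O(|\alpha^\perp|^5).
\]
Thus skewed preferences need a nonzero average in order to tie. For a whole preference path to lie in the hypersurface, one such condition must hold at every order in $v$. The next section solves all of these conditions at once.

\section{Analysis of persistent ties and branch points}\label{sec:main}

Fix a preference path $\beta$.

\begin{theorem}[\bit{Persistent ties}]\label{thm:ties}
The following are equivalent for~\eqref{eq:dyn}:
\begin{enumerate}
\item $\Delta_\beta$ is an anti-synchrony subspace;
\item every small $v$ has a tie $(x^*(v),u^*(v))$, which tends to $(0,1)$ as $v\to0$;
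\item some sequence of nonzero values $v_k\to0$ has ties tending to $(0,1)$.
\end{enumerate}
In this case $x^*(v)\in\Delta_\beta$ and $u^*(v)>1$ for small $v\ne0$. If $P$ is rational and (i) fails, then only finitely many $v\in\R$ have a tie anywhere in $\R^N\times(0,\infty)$.
\end{theorem}

So a tie can persist only if two agents hold exactly opposite opinions, or one agent holds none. Cancellation among many unrelated opinions cannot sustain it. The rationality assumption covers every unweighted network.

\begin{theorem}[\bit{All branch points}]\label{thm:branch}
Suppose that $P$ is rational and no agent is neutral. For all but finitely many $v$, an equilibrium $(x,u)$ is a branch point if and only if $x$ lies in an invariant polydiagonal $\Delta\supseteq\Delta_\beta$ such that $F_x$ is singular on $\R^N/\Delta$. In particular, if $\Delta_\beta=\R^N$, then for all but finitely many $v$ the entire bifurcation diagram is a smooth one-dimensional manifold.
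\end{theorem}

The proof of Theorem~\ref{thm:branch} applies to~\eqref{eq:F} with any rational matrix $P$, so it also covers signed networks. To identify the singularity at a persistent tie, put
\begin{align*}
V_\beta&=\operatorname{span}\beta(\R)+P\Delta_\beta,\\
\kappa(x)&=\textstyle\sum_j\ell_j(x)\,r_j(x)^2\,S(x_j).
\end{align*}

\begin{theorem}[\bit{Pitchfork or transcritical}]\label{thm:type}
Suppose that $\Delta_\beta$ is an anti-synchrony subspace. If $\kappa\equiv0$ on $V_\beta$, then $(x^*(v),u^*(v))$ is a pitchfork for all small $v$. Otherwise it is transcritical for all small $v\ne0$.
\end{theorem}

The proofs occupy the rest of this section. We first show that an arc of singular equilibria generates a linear subspace preserved by $PS$. We then show that, at a typical point of such a subspace, branching can only be transverse to it.

\subsection{Arcs of singular equilibria}

\begin{proposition}\label{prop:arc}
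Let $(x(t),u(t),v(t))$ be a real analytic arc of equilibria with $\det F_x=0$ and $v$ nonconstant.
\begin{enumerate}
\item If $u$ is constant, then some agent is neutral.
\item Suppose either that $x(t)$ passes through $0$ and $\K=\R$, or that $P$ is rational, $u$ is nonconstant and $\K=\Q$. Then $x(t)$ is $\K$-generic in a linear subspace $V$ with $\beta(\R)\subseteq V$ and $PS(V)\subseteq V$.
\end{enumerate}
\end{proposition}

{\bf Proof.} Since $1/u$ is an eigenvalue of $M(x)$, the function $u$ is algebraic over $\C(S(x))$. If $x$ were constant, then $u$ and $\beta(v(t))$ would be constant, which is impossible. By~\eqref{eq:F}, $x$ is algebraic over $\C(S(x),v)$. In the coordinates~\eqref{eq:coords}, Lemma~\ref{lem:ax} shows that $q_1,\dots,q_n,v$ are algebraically independent. In particular, the arc is $\R$-generic in $X=a+W$.

For $c\perp W$, equation~\eqref{eq:F} gives
\[
c^T\beta(v)=c^Ta-u\,c^TPS(x).
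\]
The right side is algebraic over $\C(q)$, and $v$ is not. So the polynomial $c^T\beta$ is constant, and it is zero because $\beta(0)=0$. Hence $\beta(\R)\subseteq W$, and along the arc
\begin{equation}\label{eq:mod}
PS(x)\equiv a/u \pmod W .
\end{equation}

\subsubsection*{\bit{Constant effort}}
Suppose that $u$ is constant. By genericity, both~\eqref{eq:mod} and $\det(I-uM(x))=0$ hold on all of $X$. Lemma~\ref{lem:span} gives $P\Delta(X)\subseteq W\subseteq\Delta(X)$, and so $\Delta_\beta\subseteq\Delta(X)$.

If no coordinate were constant on $X$, then $W$ would contain a vector $y$ with no zero entry. We would have $M(a+sy)\to0$ as $s\to\infty$, contradicting the determinant identity. So some coordinate vanishes on $\Delta(X)$. This proves (i).

\subsubsection*{\bit{The case $a\in W$}}
Here $X=W$. By genericity,~\eqref{eq:mod} gives $PS(W)\subseteq W$, so (ii) holds with $V=W$. This case includes every arc through $0$.

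\subsubsection*{\bit{The case $a\notin W$}}
Now $P$ is rational and $u$ is nonconstant. Put $V=W+\R a$. By~\eqref{eq:mod} and genericity, $PS(X)\subseteq V$. Moreover, $PS(x)$ is not constant modulo $W$. Lemma~\ref{lem:span} then gives $V=W+P\Delta(X)$, so $V$ is spanned by integer vectors.

Choose an integer vector $\xi\in V\setminus W$. Changing $a$ by an element of $W$ only rescales the $q_k$, so we may take $a=\theta\xi$ with $\theta\ne0$. We claim that $e^{2\theta}$ is transcendental.

Choose a rational $c\perp W$ with $c^T\xi=1$, and put $\gamma(x)=c^TPS(x)$. By~\eqref{eq:mod}, $\gamma(x)=\theta/u\ne0$ along the arc. Therefore
\[
\det\big(\gamma(x)I-\theta M(x)\big)=0
\]
along the arc, and hence on $X$. By density, there is a point $x=\theta\xi+Bz$ with all $e^{2z_k}$ rational and $\gamma(x)\ne0$. Suppose that $e^{2\theta}$ is algebraic. Then the polynomial $s\mapsto\det(\gamma(x)I-sM(x))$ has algebraic coefficients and a nonzero constant term. Its root $\theta$ is algebraic, contradicting Hermite--Lindemann. This proves the claim.

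It follows that $e^{2\theta},q_1(t),\dots,q_n(t)$ are algebraically independent over $\Q$. In the coordinates $x=z_0\xi+Bz$ on $V$, the entries of $S(x)$ lie in $\Q(e^{2z_0},\dots,e^{2z_n})$. So the arc is $\Q$-generic in $V$. The condition $PS(x)\in V$ consists of linear equations in $S(x)$ with rational coefficients. It holds along the arc, and therefore on $V$. \done

\subsection{Branching is transverse}

Write $f(x)=PS(x)$, whose derivative is $M(x)$. Consider the controllability matrix
\[
\mathcal C(x)=[\,f\ \ Mf\ \cdots\ M^{N-1}f\,].
\]

\begin{lemma}\label{lem:transverse}
Let $V$ be a linear subspace with $PS(V)\subseteq V$. Let $x\in V$ be a point where $\operatorname{rank}\mathcal C$ attains its maximum over $V$. Then every $\ell$ satisfying~\eqref{eq:branch} at $x$ is orthogonal to $\Delta(V)$.
\end{lemma}

{\bf Proof.} Differentiating $f(V)\subseteq V$ shows that $M$ preserves $V$ at points of $V$. Let $B$ be a basis matrix of $V$. Let $k_1\le k_2$ be the maximal ranks of $\mathcal C$ and $[\,\mathcal C\ \ M^NB\,]$ over $V$. By analyticity, these inclusions and maximal ranks are unchanged on a ball about $0$ in the complexification $V_\C$.

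Suppose that $k_1<k_2$. On some open subset of this ball, $M$ then induces a non-nilpotent map on $V_\C/\operatorname{im}\mathcal C$. At each point of that subset, $M$ has an eigenvalue $\mu\ne0$ with
\begin{equation}\label{eq:uncontrollable}
(\mu I-M)V_\C+\C f\ne V_\C .
\end{equation}
On a smaller ball, the nonzero eigenvalues of $M$ are given by finitely many nonvanishing holomorphic functions. Each satisfies~\eqref{eq:uncontrollable} on a closed subset, and these subsets cover the ball. So one of them, $\mu(x)$, satisfies~\eqref{eq:uncontrollable} on an open set $U$.

The map $\Phi(x)=x-f(x)/\mu(x)$ from $U$ to $V_\C$ has derivative
\[
I-M/\mu+f\,d\mu/\mu^2 .
\]
By~\eqref{eq:uncontrollable}, this derivative is nowhere onto. The constant rank theorem gives a nonconstant holomorphic arc on which $\Phi$ is constant. Along it, $x=\text{const}+f/\mu$ is algebraic over $\C(S(x))$, contradicting Lemma~\ref{lem:ax}(i). Hence $k_1=k_2$.

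At the given point $x$ we thus have $M^NV\subseteq\operatorname{im}\mathcal C$. By~\eqref{eq:branch}, $\ell^T\mathcal C=0$ and $\ell^TM^N=u^{-N}\ell^T$, so $\ell\perp V$. For $y\in\Delta(V)$, \eqref{eq:closed} and~\eqref{eq:sandwich} give $My\in V$. Therefore $\ell^Ty=u\,\ell^TMy=0$. \done

\begin{corollary}\label{cor:key}
In Proposition~\ref{prop:arc}(ii), $\Delta(V)$ is an invariant polydiagonal containing $\Delta_\beta$ and the arc $x(t)$. At some point of the arc, every $\ell$ satisfying~\eqref{eq:branch} is orthogonal to $\Delta(V)$.
\end{corollary}

{\bf Proof.} The first statement follows from~\eqref{eq:sandwich}. The minors of $\mathcal C$ are polynomials in $S(x)$ over $\K$. By genericity, the arc contains a point of maximal rank, and Lemma~\ref{lem:transverse} applies there. \done

\subsection{Proof of Theorem~\ref{thm:branch}}

If $x$ lies in an invariant polydiagonal $\Delta$, then $F_x\Delta\subseteq\Delta$ and $F_u\in\Delta$ by~\eqref{eq:closed}. If, in addition, $F_x$ is singular on $\R^N/\Delta$, then $[F_x\ F_u]$ is not onto. This proves sufficiency for every $v$.

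Let $E$ be the set of triples $(x,u,v)$ that are branch points but admit no $\Delta$ as in the theorem. There are finitely many polydiagonals, so analytic cell decomposition applies to $E$. Suppose that $v$ takes infinitely many values on $E$. Then it is nonconstant on one cell, and hence along an analytic arc in $E$.

No agent is neutral, so $u$ is nonconstant on this arc by Proposition~\ref{prop:arc}(i). At the point given by Corollary~\ref{cor:key}, a nonzero left null vector of $F_x$ annihilates $\Delta(V)$. So $F_x$ is singular on $\R^N/\Delta(V)$, and the point is not in $E$. This contradiction completes the proof. \done

\subsection{Proof of Theorem~\ref{thm:ties}}

Assume (i), and let $x\in\Delta_\beta$. The matrix $\rho(x)I-M(x)$ preserves $\Delta_\beta$. Its kernel is spanned by a positive vector, so it is invertible on $\Delta_\beta$. Since $\ell(x)$ annihilates its range,
\begin{equation}\label{eq:perp}
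\ell(x)\perp\Delta_\beta\qquad(x\in\Delta_\beta).
\end{equation}
Thus $\eta=0$ on $\Delta_\beta$. The map $\Psi$ preserves $\Delta_\beta$, and its derivative $I-P$ at $0$ is invertible there. So $\Psi(x)=\beta(v)$ has an analytic solution $x^*(v)\in\Delta_\beta$ with $x^*(0)=0$. By~\eqref{eq:tie}, this proves (ii). For small $v\ne0$ we have $x^*(v)\ne0$. Strict monotonicity of the Perron root then gives $u^*(v)=1/\rho(x^*(v))>1$.

Clearly (ii) implies (iii). Assume (iii). The analytic function $\pi^T\beta(v)-\tau(\Pi\beta(v))$ has zeros accumulating at $0$, so it vanishes near $0$. Then $\chi(\Pi\beta(v))$ is an analytic arc of ties through the origin. By Corollary~\ref{cor:key}, a positive vector $\ell(x)$ is orthogonal to $\Delta_\beta$. Hence $\one\notin\Delta_\beta$, which is (i).

Finally, suppose that $P$ is rational and (i) fails. Then $\one\in\Delta_\beta$, so no agent is neutral. Consider a tie at a value outside the finite set of Theorem~\ref{thm:branch}. Some nonzero left null vector of $F_x$ annihilates $\Delta_\beta$. But at a tie this vector is a multiple of $\ell(x)$, and $\ell(x)^T\one=1$. So no such tie exists. \done

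\subsection{Proof of Theorem~\ref{thm:type}}

For $(u,v)$ near $(1,0)$, the implicit function theorem in $\Delta_\beta$ gives equilibria $\hat x(u,v)$ with $\hat x(u,0)=0$ and $\hat x(u^*(v),v)=x^*(v)$. Fix a small $v$ and translate this branch to the origin. Let $g(y,u)$ be the Lyapunov--Schmidt reduction at $u^*$, formed with $r=r(x^*)$ and $\ell=\ell(x^*)$. Then $g(0,u)\equiv0$ and $g_y(0,u^*)=0$. By~\cite[(I.3.23)]{GS}, \eqref{eq:branch} and $S''=-2SS'$,
\[
g_{yy}(0,u^*)=u^*\sum_j(\ell^TP)_jS''(x_j^*)\,r_j^2=-2\kappa(x^*).
\]
The coefficients $g_{yu}$ and $g_{yyy}$ depend continuously on $v$, and at $v=0$ they equal $1$ and $-2$. By~\cite[\S II.9]{GS}, the tie is a pitchfork if $\kappa(x^*)=0$ and is transcritical otherwise.

Equation~\eqref{eq:F} shows that $x^*(v)\in V_\beta$, which gives the first statement. For the second, note that $\kappa(x^*(v))$ is analytic in $v$. It suffices to show that if it vanishes identically, then $\kappa\equiv0$ on $V_\beta$.

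By Proposition~\ref{prop:arc}, the arc $x^*(v)$ is $\R$-generic in a subspace $V\supseteq\beta(\R)$. Since $P\Delta_\beta\subseteq P\Delta(V)\subseteq V$, we have $V_\beta\subseteq V$. As analytic functions on $V$, the Perron data, and hence $\kappa$, are algebraic over $\R(S(x))$. If $\kappa\not\equiv0$ on $V$, its minimal equation has the form $\sum_kp_k(S(x))\kappa^k=0$ with polynomials $p_k$ and $p_0(S(x))\not\equiv0$ on $V$. But then $p_0(S(x))$ vanishes along the arc, contradicting genericity. \done

\begin{example}[\bit{The sigmoid matters}]
Theorem~\ref{thm:ties} does not extend to all smooth sigmoids. Take one that equals $z-z^3/3$ near $0$. On the complete bipartite graph $K_{5,5}$, let $\beta(v)$ equal $v(1,5,9,-7,-8)$ on each side. These five numbers sum to zero, and so do their cubes. Hence $PS(\beta(v))=0$ for small $v$, and $x=\beta(v)$ is a tie at $u=1/\rho(x)$. Yet for $v\ne0$ no entry is zero and no two entries are opposite. \done
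\end{example}

\section{Ties in honeybee nest site selection}\label{sec:bees}

In the honeybee model of~\cite{FSL}, scouts carry preferences whose sign indicates the site they have visited, and the other agents carry none. We apply our results to three kinds of network.

\subsection{The complete graph}

\begin{corollary}[\bit{Complete graph}]\label{cor:complete}
Let $\alpha(v)=v\alpha^0$, with $\alpha^0\ne0$, on the complete graph. If $-\alpha^0$ is a rearrangement of $\alpha^0$, there is a pitchfork at some $u^*>1$ for every small $v\ne0$. Otherwise, for all but finitely many $v$ there is no branch point with $u>0$.
\end{corollary}

{\bf Proof.} In the first case, choose an involution $\iota$ of the agents with $\alpha^0_{\iota(i)}=-\alpha^0_i$. The anti-synchrony subspace $\{x:x_{\iota(i)}=-x_i\text{ for all }i\}$ is invariant and contains $\Delta_\beta$. On it, $\ell$ and $r$ are fixed by $\iota$, so $\kappa=0$. Theorems~\ref{thm:ties} and~\ref{thm:type} apply.

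Conversely, if $\Delta_\beta$ is an anti-synchrony subspace, then~\eqref{eq:perp} at $x=0$ gives $\one\perp\Delta_\beta$. Each class therefore has equally many signs of each kind (compare~\cite{NSS}), and we are in the first case. So in the second case only finitely many $v$ have a tie.

Finally, $M(x)$ is similar to a symmetric matrix congruent to $P$, and $P$ has exactly one positive eigenvalue. Hence every branch point with $u>0$ is a tie. \done

The vector $\alpha^0=(2,-1,-1,0,\dots,0)$ has zero average and falls in the second case. So \cite[Claim~1]{FSL} fails for $S=\tanh$ and every $N\ge3$. Equal numbers of scouts for two equal sites fall in the first case, so the pitchfork in the honeybee example of~\cite{FSL} is unaffected.

\subsection{Ties without symmetry}

\begin{example}[\bit{Two hubs}]
Consider an undirected network with uninformed agents $\mathsf a,\mathsf b,\mathsf c$ and scouts $j=0,\dots,n$, where $n\ge2$. Scout $j$ is joined to $\mathsf a$ with weight $\binom{n-1}{j-1}$ and to $\mathsf b$ with weight $\binom{n-1}{j}$. Agent $\mathsf c$ is joined to $\mathsf a$ with weight $1$. Let $\beta=v\sigma$, where $\sigma_j=(-1)^j$ on the scouts and $\sigma=0$ elsewhere. Then $P\sigma=0$, so $\Delta_\beta=V_\beta=\R\sigma$ and the tie persists.

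On an undirected network, $\ell_j$ is proportional to $d_jS'(x_j)r_j$. Hence, for $v\ne0$, $\kappa(v\sigma)$ is a nonzero multiple of
\[
\sum_{j=0}^n(-1)^j\binom nj\Big(r_{\mathsf b}+\frac jn(r_{\mathsf a}-r_{\mathsf b})\Big)^3 .
\]

For $n=2$ the network is an unweighted tree, and the sum is $\frac34(r_{\mathsf a}+r_{\mathsf b})(r_{\mathsf a}-r_{\mathsf b})^2$. If $r_{\mathsf a}=r_{\mathsf b}$, the eigenvector equations give $\rho^2=S'(v)=(2S'(v)+1)/3$, which forces $v=0$. So the tie is transcritical for all small $v\ne0$.

For $n=4$ the sum is a fourth difference of a cubic, and it vanishes. So the tie is a pitchfork for all small $v$. No symmetry reverses the preferences, because three scouts favor one site and two favor the other. \done
\end{example}

\subsection{Typical networks}

\begin{corollary}[\bit{Almost every graph}]\label{cor:random}
Choose a simple undirected graph on $N$ agents uniformly at random. With probability tending to $1$ as $N\to\infty$, the following holds for all preference paths simultaneously. Only finitely many values have a tie. Unless $\alpha(v)$ is always a multiple of the degree vector, only finitely many values have any branch point.
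\end{corollary}

{\bf Proof.} The graph is connected with probability tending to $1$. By Theorems~\ref{thm:ties} and~\ref{thm:branch}, it suffices to exclude invariant polydiagonals other than $0$, $\R\one$ and $\R^N$.

A $k$-dimensional polydiagonal is the column space of a matrix $\phi$ with rows $\phi_i\in\{0,\pm e_1,\dots,\pm e_k\}$. We may assume that $k<N$ and that the rows are not all equal. Let $R$ and $T$ be disjoint sets of agents such that each $i\in R$ has $\phi_i=0$, or has $\phi_i=\pm\phi_{i'}$ for some $i'\notin R\cup T$. Condition on all edges except those between $R$ and $T$. Invariance requires
\begin{equation}\label{eq:row}
\textstyle\sum_ja_{ij}(\phi_j-\omega_i)=0\qquad(i\in R),
\end{equation}
where $\omega_i$ is $0$ or $\pm(P\phi)_{i'}$ and is already determined. These events are independent. We use two bounds on the probability of each.
\begin{itemize}
\item If $T$ carries $m$ affinely independent rows, then $m-1$ of the vectors $\phi_j-\omega_i$, $j\in T$, are linearly independent. The probability is at most $2^{1-m}$.
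\item If $T$ contains $m$ disjoint pairs with different rows, then at least $m$ of these vectors are nonzero. Project them onto a generic line. Erd\H{o}s's inequality~\cite{Erdos} bounds the probability by $2^{-m}\binom m{\lfloor m/2\rfloor}\le m^{-1/2}$.
\end{itemize}

Suppose that $k\ge100$, and choose a representative of each class. Let $T$ consist of the representatives of the $\lfloor k/2\rfloor$ smallest classes. Let $R$ consist of all non-representatives outside those classes, so that $|R|\ge(N-k)/2$. By the first bound, invariance has probability at most $2^{-k(N-k)/5}$. The number of candidates is at most $(2k+1)^N$, and also at most $(3N^2)^{N-k}$. Using the first count for $k\le N/2$ and the second for $k>N/2$, the total probability tends to $0$.

Suppose that $k<100$. Let $L$ be a largest set of agents with equal rows. Then $|L|\ge N/200$ and $s:=N-|L|\ge1$. Take $R\subset L$ of size $\lfloor|L|/2\rfloor$ and one partner $i'\in L\setminus R$. Let $T$ consist of all remaining agents. It contains at least $\min\{s,|L|/2-1\}$ disjoint pairs with different rows.

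Fix a small $\epsilon>0$ and let $N$ be large. There are at most $2^{N/4}$ candidates with $s\le\epsilon N$, each invariant with probability at most $2^{-N/3}$. There are at most $200^N$ others, each invariant with probability at most $(C_\epsilon N^{-1/2})^{N/500}$. Both totals tend to $0$. \done

On such a network, no placement of scouts keeps the swarm tied over a range of site values.

\section{Conclusions and perspectives}\label{sec:end}

We determined which preference paths preserve the tie of the informed opinion dynamics with sigmoid $\tanh$. The criterion is anti-synchrony, which lies strictly between zero weighted average and network symmetry. A single further identity decides whether the tie is a pitchfork at small values.

Several questions remain. Our statements about all values and all efforts assume rational weights, and we do not know whether this is necessary. Theorem~\ref{thm:branch} excludes neutral agents, and we have not described the finitely many exceptional values. It would also be useful to know which other analytic sigmoids share the rigidity of $\tanh$.

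\end{document}
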